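# The Size of Weights in Weighted Median-Belts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted median-belt of an arrangement of $n$ lines records, for every slope, the lines of that slope which best approximate $n$ weighted points in the $L_1$ norm. This paper asks how large the weights must be in order to produce a given belt. Integer weights at most $(Cn)^{n/4}$ always suffice. On the other hand, for every large $n$ there is a monotone chain in a simple arrangement of $n$ lines which is a weighted median-belt, but only for positive weights whose largest and smallest values have ratio at least $(cn/\log^6 n)^{n/4}$. For hyperplanes in any fixed dimension $d\ge2$, both bounds hold with the exponent $n/4$ replaced by $(\frac12-\frac1{2d})n$ and with positive constants $c,C$ depending on $d$.

## 1. Introduction

In the weighted $L_1$ line-fitting problem, points $(x_i,y_i)$ with positive weights $w_i$ are given, and a line $y=ax+b$ is sought which minimizes the weighted sum of vertical or orthogonal distances. For either distance, the best intercepts for a fixed slope $a$ are the weighted medians of the numbers $y_i-ax_i$. As $a$ varies, these pairs $(a,b)$ form the *weighted median-belt* of the dual lines $b=y_i-ax_i$. The vertices of the arrangement which lie in the belt correspond to the *candidate lines* for the fitting problem [12, 16]. Fitting a hyperplane in $\mathbb R^d$ leads in the same way to a belt in an arrangement of hyperplanes.

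Yamamoto, Kato, Imai and Imai [16] compare weighted median-belts with arbitrary monotone chains. They assign weights which turn one chain into a belt, and they observe that another chain admits no such weights. Much has since been learned about the length of monotone chains [3, 9] and of unweighted belts [5, 14]. The size of the weights, when weights exist, does not seem to have been considered.

Call a belt *thin* if it meets every vertical line in exactly one point. A thin belt in the plane is a monotone chain. The question has two natural forms.

**Problem 1.1. The Integer Weight Problem.** *Find the least $M_d(n)$ such that every weighted median-belt of $n$ hyperplanes in $\mathbb R^d$ is the belt of the same hyperplanes for some weights in $\{1,\dots,M_d(n)\}$.*

**Problem 1.2. The Weight Ratio Problem.** *Find the infimum $R_d(n)$ of the numbers $R$ such that every thin weighted median-belt of $n$ hyperplanes in $\mathbb R^d$ is the belt of the same hyperplanes for some real weights in $[1,R]$.*

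Clearly $R_d(n)\le M_d(n)$. The closest earlier work concerns Boolean threshold functions of $n$ variables. Muroga, Toda and Takasu [13] show that integer weights of size $n^{n/2}2^{O(n)}$ suffice, and this bound carries over to belts in every dimension. Håstad [6], for $n$ a power of two, and Alon and Vu [2], for all $n$, show that some threshold functions need weights of size $n^{n/2}2^{-O(n)}$. Those lower bounds do not carry over. A threshold function constrains the weight of every subset of the variables, whereas a belt constrains only the $O(n^d)$ subsets of the data cut off by halfspaces.

This paper shows that, for fixed $d\ge2$ and all large $n$,

$$\left(\frac{cn}{\log^6n}\right)^{\gamma n}\le R_d(n)\le M_d(n)\le (Cn)^{\gamma n},\qquad \gamma=\frac12-\frac1{2d},$$

where $c,C>0$ depend only on $d$. Both problems therefore have the answer $n^{(\gamma+o(1))n}$, which is $n^{n/4+o(n)}$ in the plane. The planar bounds also hold if only the list of candidate lines has to be reproduced.

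The upper bound is a short consequence of known discrepancy theorems. The main contribution is the lower bound with the same exponent.

## 2. Preliminaries

This section fixes the notation and states the four published results which are used. The dimension $d\ge2$ is fixed, $\gamma=\frac12-\frac1{2d}$, and all constants may depend on $d$.

A point of $\mathbb R^d$ is written $x=(x',x_d)$. *Above* and *below* refer to $x_d$ and are strict, while *left* and *right* refer to $x_1$. Let $H$ be a finite set of non-vertical hyperplanes and let $v\in\mathbb R^H$. Write $v(I)$ for the total weight of $I\subseteq H$. Write $A_v(p)$ and $B_v(p)$ for the total weights of the hyperplanes above and below a point $p$. For positive $v$, the belt of $v$ is

$$\{p:\ A_v(p)\le v(H)/2,\ \ B_v(p)\le v(H)/2\}.$$

It is thin if no subset of $H$ has weight exactly $v(H)/2$.

For $S>0$, the hyperplanes $x_d=S(x_1-a)$ and $x_d=-S(x_1-a)$ are called *rising* and *falling at* $a$. Consider a compact set which avoids $x_1=a$, and let $S$ be large. The rising hyperplane then passes below the points of the set with $x_1<a$ and above the others, and the falling hyperplane does the opposite. Such hyperplanes are called *steep*.

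The *hereditary discrepancy* $\operatorname{hd}(V)$ of a matrix $V$ is the maximum, over sets $J$ of columns, of $\min_{\chi\in\{\pm1\}^J}\|V_J\chi\|_\infty$. The first fact below is the dual form of the discrepancy bound for halfspaces.

**Fact 2.1** (Matoušek [10]). *Let $|H|=n$. The matrix whose rows are the indicator vectors of the sets $\{h\in H: h\text{ below }p\}$ and $\{h\in H:h\text{ above }p\}$, $p\in\mathbb R^d$, has hereditary discrepancy $O(n^\gamma)$.*

**Fact 2.2** (Lovász, Spencer and Vesztergombi [8]). *Let $V$ be a real matrix with $n$ columns.*

*(a) For every $f\in[0,1]^n$ there is $\chi\in\{0,1\}^n$ with $\|V(f-\chi)\|_\infty\le\operatorname{hd}(V)$.*

*(b) Every minor of $V$ of order $j$ has absolute value at most $(2\operatorname{hd}(V))^j$.*

**Fact 2.3** (The large sieve [11]). *Put $\mathrm e(t)=\exp(2\pi it)$. If $\alpha_1,\dots,\alpha_q$ are pairwise at least $\delta$ apart modulo $1$, then the matrix $(\mathrm e(a\alpha_b))_{1\le a,b\le q}$ has operator norm at most $(q+1/\delta)^{1/2}$.*

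**Fact 2.4** (Iwaniec [7]). *There is an absolute constant $C_0$ such that, for every integer $Q\ge1$, any run of at least $C_0\log^2(2Q)$ consecutive integers contains one coprime to $Q$.*

Fact 2.4 also holds for consecutive terms of an arithmetic progression whose difference is coprime to $Q$. To see this, multiply by the inverse of the difference modulo $Q$.

## 3. The Weight Problems

First, the upper bound is proved. Second, it is shown how a belt can enforce linear equations among the weights. Third, a geometric matrix with determinant $n^{(\gamma-o(1))n}$ is constructed. Fourth, the determinant is converted into the denominator of a single unknown. Finally, the resulting equations are built into an arrangement, and the result is restated for candidate lines. To preserve the exponent $\gamma$, the construction must enforce almost $n$ equations with only $o(n)$ auxiliary hyperplanes.

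### 3.1. The Upper Bound

Let $w$ be a positive weighting of $H$, where $|H|=n$, and let $\mathcal F$ be the family of sets in Fact 2.1. Note that $H\in\mathcal F$. The belt depends only on which $I\in\mathcal F$ satisfy $2w(I)>w(H)$. Consider the constraints

$$v(h)\ge1\quad(h\in H),\qquad 2v(I)-v(H)\ \begin{cases}\ge1&\text{if }2w(I)>w(H),\\ \le0&\text{otherwise}\end{cases}\quad(I\in\mathcal F).$$

They define a polyhedron which contains a multiple of $w$ and contains no line. It therefore has a vertex $v$. This vertex solves a nonsingular system $Qv=b$, where $Q$ consists of $n$ rows of the constraint matrix and $b\in\{0,1\}^n$.

The constraint matrix has hereditary discrepancy $O(n^\gamma)$ by Fact 2.1. The vector $|\det Q|\,v$ is positive and integral, and it has the same belt as $w$. By Cramer's rule, each of its entries is a signed sum of at most $n$ minors of $Q$ of order $n-1$. Fact 2.2(b) now gives the following.

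**Theorem 3.1.** *For fixed $d\ge2$ there is a constant $C$ such that $M_d(n)\le(Cn)^{\gamma n}$ for all $n$.*

### 3.2. Linear Equations in a Belt

A *layout* consists of a finite set $H$ of non-vertical hyperplanes and finitely many finite point sets, called *groups*. No point of a group lies on a hyperplane, and the groups span pairwise disjoint intervals of $x_1$. A *solution* is a vector $v\in\mathbb R^H$, not necessarily positive, for which $B_v$ is constant on each group.

A hyperplane is *neutral* if each group lies strictly on one side of it. Suppose a layout is enlarged by new groups and by hyperplanes neutral for the old groups. Then every solution of the new layout restricts to a solution of the old one.

**Lemma 3.1.** *Let $w$ be a positive solution of a layout, and suppose that $\sum_{i=1}^t a_iw(h_i)=0$, where the $a_i$ are integers with $1\le|a_i|\le a$. The layout can be enlarged by $O(t\log2a)$ hyperplanes, neutral for the old groups, and $O(t\log 2a)$ groups, so that $w$ extends to a positive solution and every solution satisfies $\sum a_iv(h_i)=0$.*

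*Proof.* Consider first an equation $v(g)=v(h)$ with $g\ne h$. Take a vertical line, to the right of all groups, which meets the hyperplanes at distinct points. Let $s\in g$ and $s'\in h$ be two of these points. Move $s$ slightly within $g$, changing its first coordinate. The rising or falling hyperplane $f$ through $s$ and $s'$ is then as steep as desired, and so it is neutral.

Very near $s$, add a group of two points, one above $f$ and below $g$, the other below $f$ and above $g$. This group expresses $v(f)=v(g)$. A similar group near $s'$ expresses $v(f)=v(h)$. Put $w(f)=w(g)$.

Next let all $a_i=\pm1$, with repetitions among the $h_i$ allowed. Add a group $\{p,p'\}$, with $p_1<p'_1$, which lies in one cell of the arrangement and to the right of all groups. For each $i$, add a steep hyperplane $g_i$ of weight $w(h_i)$ between $p$ and $p'$. It is falling if $a_i=1$ and rising if $a_i=-1$. The new group expresses $\sum a_iv(g_i)=0$. Now impose $v(g_i)=v(h_i)$ by the first case. The total cost is $O(t)$.

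In general, put $h_{i,0}=h_i$. For $1\le j\le\log_2|a_i|$, add a neutral hyperplane $h_{i,j}$ of weight $2^jw(h_i)$, and impose $v(h_{i,j})=v(h_{i,j-1})+v(h_{i,j-1})$. Expanding the $|a_i|$ in binary reduces the equation to the second case. ∎

The next lemma replaces the equations by a thin belt. Its last step chooses the directions of inequalities to match the signs of a linear combination, as in the argument of Alon and Vu [2] for threshold gates.

**Lemma 3.2.** *Suppose that a layout with $m\ge3$ hyperplanes and $g$ groups has a positive solution, and that every solution satisfies $v(h_0)=Dv(h_1)$, where $D>1$. Then for every $n\ge m+g$ there is a simple arrangement of $n$ hyperplanes with a thin belt $\Gamma$ such that every positive $v$ whose belt contains $\Gamma$ has $\max v/\min v\ge D$.*

*Proof.* For each point $p$ of a group, consider the linear form $\Lambda_p(v)=B_v(p)-A_v(p)$. For the positive solution $w$, the value $\Lambda_p(w)$ is constant on each group.

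Place a steep hyperplane of weight $\omega$ between two consecutive groups. It changes the difference of their values by $2\omega$ or $-2\omega$, according as it falls or rises, and it leaves the other consecutive differences unchanged. Hence at most $g-1$ neutral hyperplanes with positive weights make all the values equal. At most one more, above or below all groups, makes them zero.

To reach exactly $n$ hyperplanes, replace one hyperplane other than $h_0,h_1$ by several nearby translates which share its weight. Then perturb the arrangement to a simple one, without moving any hyperplane across a point of a group. Denote the resulting positive weights by $w$ again.

Suppose that $\Lambda_p(v)=0$ for all points $p$ of all groups. Merging the translates and dropping the added neutral hyperplanes then gives a solution of the original layout, so $v(h_0)=Dv(h_1)$. By linear algebra there is an identity

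$$v(h_0)-Dv(h_1)=\sum_{p\in I}\lambda_p\Lambda_p(v),\tag{1}$$

where the forms $\Lambda_p$, $p\in I$, are linearly independent and all $\lambda_p\ne0$.

Since $\Lambda_p(w)=0$, independence gives a positive $w'$ near $w$ with $\lambda_p\Lambda_p(w')>0$ for all $p\in I$. These conditions are open, so it may also be assumed that no subset has exactly half of the total weight. The belt $\Gamma$ of $w'$ is then thin.

Let $v$ be positive and let its belt contain $\Gamma$. If $\Lambda_p(w')>0$, then $p$ lies vertically above a point $s\in\Gamma$. Thus $A_v(p)\le A_v(s)\le v(H)/2$, which means $\Lambda_p(v)\ge0$. Symmetrically, $\Lambda_p(w')<0$ implies $\Lambda_p(v)\le0$. Every term on the right of (1) is therefore nonnegative, and $v(h_0)\ge Dv(h_1)$. ∎

### 3.3. Large Determinants

For $y\in\mathbb R^d$, let $y^*$ be the hyperplane $x_d=\langle x',y'\rangle-y_d$. A point $x$ lies above $y^*$ exactly when the symmetric function

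$$t(x,y)=x_d+y_d-\langle x',y'\rangle$$

is positive. The following lemma is a variant of the discrepancy and eigenvalue bounds of Alexander [1] and Chazelle [4]. A proof is included because both point sets have to lie on few hyperplanes.

**Lemma 3.3.** *There is a constant $c_0\in(0,1]$ with the following property. For every $k\ge1$ there are sets $X,Y\subset\mathbb R^d$ of $k$ points, each covered by $O(k^{1/d})$ hyperplanes, such that $t$ does not vanish on $X\times Y$ and the $0/1$ matrix of the relation $t(x,y)>0$ has determinant at least $(c_0k^\gamma)^k$ in absolute value.*

*Proof.* For an integer $q$ chosen below, let $G$ consist of the points

$$\left(\frac a{\sqrt q},\ r+\frac1{4q}\right),\qquad a\in\{1,\dots,q\}^{d-1},\quad r\in\mathbb Z,\quad |r|\le dq.$$

Thus $G$ lies on $2dq+1$ hyperplanes, and $m=|G|\le3dq^d$. If $x,y\in G$ have indices $(a,r)$ and $(b,s)$, then

$$t(x,y)=r+s+\frac1{2q}-\frac{\langle a,b\rangle}q,$$

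which is never an integer.

Let $V$ and $T$ be the $0/1$ matrices on $G\times G$ of the relations $t>0$ and $0<t<1$. The rows with $r=-dq$ vanish in both. Every other row $(a,r)$ of $T$ is the difference of the rows $(a,r)$ and $(a,r-1)$ of $V$. So $T$ is the product of a matrix of norm at most $2$ with $V$. The singular values, in decreasing order, therefore satisfy $\sigma_i(T)\le2\sigma_i(V)$.

An entry of $T$ is $1$ exactly when $r+s=\lceil\langle a,b\rangle/q\rceil$, and this integer lies between $1$ and $(d-1)q$. Hence the number $\nu$ of ones in $T$ satisfies

$$q^{2d-1}\le\nu\le2dq^{2d-1}.$$

Define $F_{xy}=\int_{1/12}^{1/6}\mathrm e(\omega t(x,y))\,d\omega$. Then $\operatorname{Re}F_{xy}\ge1/24$ whenever $T_{xy}=1$. For vectors $f,g$ on $G$, put $\hat f_a(\omega)=\sum_rf_{a,r}\mathrm e(\omega r)$, and define $\hat g_b$ similarly. Then

$$\sum_{x,y}F_{xy}f_xg_y=\int_{1/12}^{1/6}\mathrm e\Big(\frac{\omega}{2q}\Big)\sum_{a,b}\mathrm e\Big(-\frac{\omega\langle a,b\rangle}q\Big)\hat f_a(\omega)\hat g_b(\omega)\,d\omega.$$

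The inner matrix is the $(d-1)$-th tensor power of a matrix covered by Fact 2.3 with $\delta=1/(12q)$. The Cauchy–Schwarz inequality and Parseval's identity give $\|F\|\le(13q)^{(d-1)/2}$. By the duality of the trace norm and the operator norm,

$$\sum_i\sigma_i(T)\ge\frac{\nu}{24\|F\|}\ge c_1q^{(3d-1)/2},\qquad c_1=\frac{13^{-(d-1)/2}}{24}.$$

Let $q$ be the least positive integer with $k\le c_1^2q^d/(8d)$. Then $k\le m=O(k)$. Since $\sum\sigma_i(T)^2=\nu$, the $k$ largest singular values sum to at most $\sqrt{k\nu}\le\frac12c_1q^{(3d-1)/2}$. It follows that

$$\sigma_k(V)\ge\frac{\sigma_k(T)}2\ge\frac{c_1q^{(3d-1)/2}}{4m}=\Omega(k^\gamma).$$

By the Cauchy–Binet formula, the squares of the minors of $V$ of order $k$ sum to at least $\sigma_k(V)^{2k}$. There are at most $4^m=2^{O(k)}$ such minors. The rows and columns of the largest one give $X$ and $Y$. ∎

Copies of this configuration are now joined into a sequence. The determinant remains large, while a submatrix which omits only $k$ rows and $k$ columns has determinant $\pm1$.

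**Lemma 3.4.** *For all $k,K\ge1$ there are sets $P_1,\dots,P_K$ of $k+1$ points, with base points $o_i\in P_i$, and sets $H_1,\dots,H_K$ of $k$ non-vertical hyperplanes, with the following properties.*

*(a) No point lies on a hyperplane. All points have different first coordinates, and the $P_i$ span disjoint intervals of $x_1$.*

*(b) Each $P_i$ can be covered by $O(k^{1/d})$ non-vertical hyperplanes.*

*(c) Let $Z_{ij}$ be the matrix with rows $p\in P_i\setminus\{o_i\}$, columns $h\in H_j$, and entries $\mathbf 1[h\text{ below }p]-\mathbf 1[h\text{ below }o_i]$. Then*

$$|\det Z_{ii}|\ge(c_0k^\gamma)^k,\qquad|\det Z_{i,i+1}|=1,\qquad Z_{ij}=0\quad(j\ne i,i+1).$$

*Proof.* Up to the signs of its columns, $Z_{ij}$ records which hyperplanes separate $p$ from $o_i$. Hence (c) is an affine condition, and the coordinates may be chosen last. In the meantime, an affine function $\phi$ is maintained under which the $P_i$ span disjoint intervals.

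Take $X,Y$ from Lemma 3.3. Choose a point $o$ to the left of $X\cup Y$ and below all hyperplanes of $X^*\cup Y^*$. The blocks $(P_i,H_i)$ will be affine images of $(X\cup\{o\},Y^*)$ and $(Y\cup\{o\},X^*)$ in alternation, with the hyperplanes slightly perturbed and with $o$ as the base point. By the symmetry of $t$, both have the required determinant.

Start with the first of these blocks and any nonconstant $\phi$. Suppose that $i$ blocks have been built. The induction hypothesis is that $P_i$ is $X\cup\{o\}$ or $Y\cup\{o\}$ in the current coordinates, and that all earlier points lie to the right of $X\cup Y$. By symmetry let $P_i=X\cup\{o\}$.

Choose a generic $\theta\in\mathbb R^{d-1}$ whose first coordinate is very large, and put

$$\xi(x)=\langle\theta,x'\rangle-x_d.$$

Then $\xi$ is injective on $X$, and $\xi(o)<\xi(x)<\xi(p)$ for $x\in X$ and all earlier points $p$. Let $\eta>0$ be smaller than all gaps between the values of $\xi$ on $P_i$. Move everything built so far by the invertible affine map

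$$\Phi(x)=(\theta+\varepsilon J^{-1}x',\ \xi(x)+\eta),$$

where $J$ is an invertible matrix chosen below and $\varepsilon>0$ is then taken small. Add the block $(P_{i+1},H_{i+1})=(Y\cup\{o\},X^*)$.

*Old points and new hyperplanes.* For $y\in X$, the height of $y^*$ over $\theta$ is $\xi(y)$. For small $\varepsilon$, an old point $\Phi(x)$ therefore lies above $y^*$ if $\xi(x)\ge\xi(y)$, and below it otherwise. So $Z_{i,i+1}$ is triangular with unit diagonal when $X$ is ordered by $\xi$. All earlier points lie above all new hyperplanes.

*New points and old hyperplanes.* Before the move, write $\phi$ and an affine equation of each old hyperplane in the form

$$f(x)=\langle\alpha,x'\rangle+\beta\xi(x)+\beta'.$$

A slight perturbation ensures that every $\alpha\ne0$. Choose a vector $u$ with all $\langle\alpha,u\rangle\ne0$, and let $J$ be an invertible matrix close to the map $z\mapsto z_1u$. For $y\in P_{i+1}$,

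$$f(\Phi^{-1}(y))=\varepsilon^{-1}\langle\alpha,J(y'-\theta)\rangle+\beta(y_d-\eta)+\beta'.$$

Since $y_1-\theta_1<0$ throughout $P_{i+1}$, these values tend to infinity with a common sign as $\varepsilon\to0$. Thus $P_{i+1}$ lies strictly on one side of each old hyperplane, and $\phi\circ\Phi^{-1}$ separates it from the old blocks. The old points now have first coordinates near $\theta_1$, so the induction hypothesis is restored.

After $K$ blocks, take a generic small perturbation of $\phi$ as the coordinate $x_1$. As the vertical direction, take a generic direction along which $x_1$ is constant. Then (a) holds, and neither the hyperplanes of the $H_i$ nor the covering hyperplanes are vertical. ∎

### 3.4. From a Determinant to a Denominator

A large determinant does not by itself force any unknown to have a large denominator, as the matrix $2I$ shows. The minor equal to $\pm1$ makes it possible to repair this by changing few entries. Obtaining coprimality through small additive changes is a familiar device in integer matrix computation; see [15].

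**Lemma 3.5.** *Let $N$ be sufficiently large and $1\le s<N$. Let $Z$ be a nonsingular $N\times N$ matrix with entries in $\{0,\pm1\}$ whose leading minor of order $N-s$ is $\pm1$. Then there are an integer matrix $U$ and a vector $f\in[0,1]^N$ such that $U$ has at most $3s$ nonzero entries, all at most $N^3$ in absolute value, and*

$$D:=|\det(Z+U)|\ge|\det Z|,\qquad (Z+U)f\in\mathbb Z^N,\qquad f_N=1/D.$$

*Proof.* Entries are changed one at a time. The determinant is an affine function of any one entry. Hence there is a direction in which that entry can be moved by any amount without decreasing the absolute value of the determinant. Every change is made in such a direction.

Let $\Delta_j$ be the current leading minor of order $j$, with $\Delta_0=1$. As long as all entries are at most $N^3+1$ in absolute value, $|\Delta_j|\le N^{5N}$.

Suppose that $\Delta_j\ne0$ and $\gcd(\Delta_{j-1},\Delta_j)=1$, as is the case for $j=N-s$. Adding $\alpha$ to entry $(j,j+1)$ and $\beta$ to entry $(j+1,j)$ leaves $\Delta_{j-1}$ and $\Delta_j$ unchanged, and gives

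$$\Delta_{j+1}=(a_2-\Delta_{j-1}\alpha)\beta+a_1\alpha+a_0$$

for certain integers $a_0,a_1,a_2$. By Fact 2.4, first choose $\alpha$ so that $a_2-\Delta_{j-1}\alpha$ is coprime to $\Delta_j$. Then choose $\beta$ so that $\Delta_{j+1}$ is coprime to $\Delta_j$. Each can be taken in the prescribed direction, with absolute value $O(N^2\log^2N)\le N^3$. If $\Delta_{j+1}=0$, change entry $(j+1,j+1)$ by $\pm1$. This makes $\Delta_{j+1}$ nonzero and preserves its residue modulo $\Delta_j$.

After $s$ steps, $\gcd(\Delta_{N-1},\Delta_N)=1$, and no entry has been changed twice. The last entry of the last column of $(Z+U)^{-1}$ is the reduced fraction $\Delta_{N-1}/\Delta_N$. Some integer multiple of this column therefore has last entry congruent to $1/D$ modulo $1$. Subtracting a suitable integer vector gives $f$. ∎

### 3.5. The Lower Bound

Let $n$ be large, $K=\lceil\log^2n\rceil$ and $N=K^3k$, where $k$ will be chosen so that $n/2\le N\le n$. Call the configuration of Lemma 3.4 the *template*, and call its hyperplanes *main*. The layout will contain $K^2$ translates of the template, and hence $N$ main hyperplanes.

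**The equations.** Let $Z$ be the block diagonal matrix formed by $K^2$ copies of the matrix $(Z_{ij})$. By Lemma 3.4(c),

$$|\det Z|\ge(c_0k^\gamma)^N.\tag{2}$$

Delete, in each copy, the rows of $P_K$ and the columns of $H_1$. What remains is block triangular with diagonal blocks $Z_{i,i+1}$, so its determinant is $\pm1$. After reordering rows and columns, Lemma 3.5 applies with $s=N/K$ and gives $U$, $D$ and $f$. Call a row *special* if it is nonzero in $U$, and *ordinary* otherwise.

Each row of the template matrix is a difference of two rows of the kind in Fact 2.1. Since $Z$ is block diagonal, $\operatorname{hd}(Z)=O(N^\gamma)$. Choose $\chi$ for $Z$ and $f$ by Fact 2.2(a), and put

$$z_i=2+f_i-\chi_i\quad(i<N),\qquad z_N=1/D.$$

Then $0<z_i\le3$ for all $i$, and $z-f$ is integral. Let $\mathbf 1$ be the all-ones vector. The vectors $z-2\cdot\mathbf 1$ and $f-\chi$ differ only in the last entry, and by at most $2$. Hence $\|Z(z-2\cdot\mathbf 1)\|_\infty\le L$ for an integer $L=O(N^\gamma)$.

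Consequently $r=(Z+U)z-2Z\mathbf 1$ is an integer vector. It satisfies $|r_p|\le L$ in ordinary rows and $|r_p|\le N^{O(1)}$ in special rows. The equations to be enforced are

$$(Zv)_p+(Uv)_p-\big(2(Z\mathbf 1)_p+r_p\big)u=0\qquad\text{for all rows }p.\tag{3}$$

Here $v$ is the vector of main weights, and $u$ is the weight of one additional neutral hyperplane $h_0$. Since $Z+U$ is nonsingular, (3) is equivalent to $v=uz$. In particular it implies $u=Dv_N$.

The auxiliary hyperplanes introduced below have *prescribed weights*. Each prescribed weight is a positive integer multiple of $u$ or of one main weight. The prescriptions are enforced at the end.

**Rulers.** Around each point $p$ of the template take a vertical segment $I_p$, centered at $p$, which misses the main hyperplanes. For each covering hyperplane in Lemma 3.4(b), add $L$ upward and $L$ downward translates by very small generic amounts. These are the *ruler* hyperplanes, and each has prescribed weight $u$.

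Let $\mu(p)$ and $\rho(p)$ be the numbers of main and ruler hyperplanes of the template below $p$. The ruler hyperplanes cross $I_p$ at distinct points, at least $L$ on each side of $p$. Thus, by sliding $p$ along $I_p$, the number of ruler hyperplanes below it can be changed by any integer in $[-L,L]$. The main hyperplanes below it remain the same.

**Notches.** A *notch* at $p$ is a pair of steep hyperplanes, one rising just to the left of $p$ and one falling just to the right of $p$. Neither passes below $I_p$, while exactly one passes below each other segment. If both have weight $\omega$, the notch lowers the weight below $p$ by $\omega$ relative to all other points. A *reversed notch*, in which the two directions are exchanged, raises it by $\omega$.

Add a notch at every point $p$ of the template, including the base points. Give each of its two hyperplanes the prescribed weight

$$\big(1+2\mu(p)+\rho(p)\big)u.$$

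Use the same large $S$ for all these notches.

**Translates.** The template now has more notches than main hyperplanes. This cost is reduced by letting translates share them, in the way that translated pieces share lines in constructions of long monotone paths [3, 9].

Put $e_\pm=(1,0,\dots,0,\pm S)$. For large $S$, neither vector is parallel to a main or ruler hyperplane. Choose $\kappa$ generically. For integers $(i,j)\ne(0,0)$ with $|i|,|j|<K$, the vector $ie_++\kappa je_-$ then has nonzero first coordinate and is parallel to no main or ruler hyperplane. It is parallel to the rising hyperplanes exactly when $j=0$, and to the falling ones exactly when $i=0$.

Take the translates of the template, with its rulers and notches, by

$$\lambda(ie_++\kappa je_-),\qquad 0\le i,j<K,$$

where $\lambda$ is very large. Their point sets span disjoint intervals of $x_1$. A hyperplane of one translate either coincides with the corresponding hyperplane of another, or lies far from all segments of that other translate. Coinciding hyperplanes have the same prescribed weight and are counted once. Each notch hyperplane has only $K$ distinct translates, so there are $2K^2(k+1)=O(N/K)$ notch hyperplanes in all.

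The rows of $Z$ correspond to the non-base points of the translates. For each ordinary row $p$, slide its point so that the number of ruler hyperplanes below it changes by $-r_p$. Leave the other points in place. The groups of the layout are the $K^3$ resulting copies of the sets $P_i$.

Let $p$ be ordinary and let $o$ be the base point of its group. Under the prescribed weights, the weight below $p$ minus the weight below $o$ is

$$(Zv)_p+\big(\rho(p)-r_p-\rho(o)\big)u-\big(2\mu(p)+\rho(p)-2\mu(o)-\rho(o)\big)u,$$

where $\mu$ and $\rho$ refer to the original positions in the template. Since $\mu(p)-\mu(o)=(Z\mathbf 1)_p$ and $(Uv)_p=0$, this is the left side of (3).

For a special row $p$, the terms $U_{ph}v(h)$ and $-r_pu$ are still missing. Supply each nonzero term by a separate notch or reversed notch at $p$, according to its sign, with prescribed weight $|U_{ph}|v(h)$ or $|r_p|u$. Make these steep with respect to the points of all translates. This takes $O(N/K)$ further hyperplanes.

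Under the prescribed weights, the groups now express exactly the equations (3). In particular, $u=1$ and $v=z$ give a positive solution.

**The count.** The number of ruler hyperplanes is $O(K^3k^{1/d}L)$. Since $\frac1d+\gamma\le\frac34$, this is $O(K^3N^{3/4})$, which is $O(N/K)$. Thus there are $O(N/K)$ auxiliary hyperplanes, and all prescribed multipliers are at most $N^{O(1)}$.

Enforce each prescription by Lemma 3.1, at a cost of $O(\log N)$ hyperplanes and groups. The final layout has a positive solution, and all its solutions satisfy $u=Dv_N$. Its hyperplanes and groups together number at most

$$N+O\Big(\frac{N\log N}K\Big)\le N+\frac{C_1n}{\log n},$$

where $C_1$ does not depend on $k$.

Choose the largest $k$ for which the right side is at most $n$. Then Lemma 3.2 applies. Moreover $n-N=O(n/\log n)$ and $k\ge n/(2K^3)$. By (2),

$$D\ge(c_0k^\gamma)^N\ge(c_0k^\gamma)^n\,n^{-(n-N)}\ge k^{\gamma n}\,2^{-O(n)}.$$

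This proves the main result.

**Theorem 3.2.** *For fixed $d\ge2$ there is $c>0$ with the following property. For every sufficiently large $n$, some simple arrangement of $n$ hyperplanes in $\mathbb R^d$ has a thin weighted median-belt $\Gamma$ such that every positive weighting $v$ whose belt contains $\Gamma$ satisfies*

$$\frac{\max v}{\min v}\ge\left(\frac{cn}{\log^6n}\right)^{\gamma n}.$$

*Together with Theorem 3.1, this shows that both $\log R_d(n)$ and $\log M_d(n)$ equal $\gamma n\log n+O(n\log\log n)$.*

### 3.6. Candidate Lines

Let $d=2$, and let $\Gamma$ be a thin belt in a simple arrangement of $n\ge4$ lines. Suppose that the belt of a positive weighting $v$ contains exactly the same vertices of the arrangement as $\Gamma$. It is shown here that this belt contains all of $\Gamma$.

The upper and lower boundaries of a belt are continuous chains which bend only at vertices. Between two consecutive vertices of $\Gamma$, the belt of $v$ is therefore convex, and so it contains the edge joining them.

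The order of the lines at the far right is the reverse of their order at the far left. Hence both unbounded edges of $\Gamma$ lie on one line $\ell$. Every other line meets $\Gamma$ at a vertex, so the first and last vertices of $\Gamma$ are distinct.

To the left of the first vertex, the belt of $v$ has lower and upper boundary lines $\ell_1$ and $\ell_2$, possibly equal. To the right of the last vertex it has the same boundary lines with their roles exchanged. The affine functions $\ell-\ell_1$ and $\ell_2-\ell$ are thus nonnegative at the first vertex and nonpositive at the last. They keep these signs along the respective unbounded edges, so these edges also lie in the belt of $v$.

Theorems 3.1 and 3.2 now give the following.

**Corollary 3.1.** *The candidate lines of any $n$ positively weighted points in the plane are also the candidate lines for some positive integer weights at most $(Cn)^{n/4}$. For every large $n$ there are $n$ weighted points in general position for which every positive weighting with the same candidate lines has ratio at least $(cn/\log^6n)^{n/4}$.*

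## 4. Conclusion

The weights needed to reproduce a weighted median-belt in fixed dimension $d\ge2$ were shown to have worst-case size $n^{(\frac12-\frac1{2d}+o(1))n}$. The answer is the same for the largest integer weight and for the ratio of real weights.

On the theoretical side, the $n$-th root of this quantity is the worst-case discrepancy of halfspaces, up to logarithmic factors. As $d$ grows, the exponent approaches the value $\frac12$ known for unrestricted threshold functions. The same bounds apply to weighted voting by $n$ voters in $\mathbb R^d$, each preferring the nearer of two alternatives. There one must reproduce which open halfspaces hold more than half of the weight. That information determines the belt and is preserved by the proof of Theorem 3.1.

On the practical side, a weighted fitting problem can be turned into an unweighted one by rounding the weights and repeating points. Corollary 3.1 shows that keeping the same candidate lines may require $n^{n/4-o(n)}$ repetitions, so that a weight may need about $\frac14n\log_2n$ bits. This is a statement about the whole list of candidates. It gives no lower bound on the time needed to find one optimal line.

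The two bounds still differ by a factor $(\log n)^{O(n)}$. It remains open whether $M_d(n)^{1/n}=\Theta(n^\gamma)$.
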